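# SOLVING NONDIFFERENTIABLE SYSTEMS OF FIXED DIMENSION AT POLYLOGARITHMIC COST UNDER A TWO-POINT ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $F(x)=0$ in $\mathbb R^k$, where $F$ is $L$-Lipschitz and the angle between $F(x)-F(x')$ and $x-x'$ never exceeds a given number smaller than $\pi$. Suppose that a solution lies within distance $R$ of the initial point, and that both conditions hold on a ball that is larger by a factor depending on the angle. We give a deterministic derivative-free method that reaches residual $\varepsilon$ with $O(\log^{k(k+2)}(LR/\varepsilon))$ evaluations. The implied constant is not explicit, but it depends only on $k$ and the angle. In particular, in fixed dimension, systems that are nonexpansive in an unknown norm after multiplication by an unknown matrix, both of bounded distortion, can be solved at polylogarithmic cost. For every angle bound larger than $\pi/2$, deterministic methods need $\Omega(\log^k(LR/\varepsilon))$ evaluations, whereas a single logarithm suffices at $\pi/2$.

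2020 *Mathematics Subject Classification*: 65H10, 65Y20, 47H09, 47H05.

*Key words and phrases*: nondifferentiable mapping, divided difference, derivative-free method, nonexpansive mapping, semi-local and local convergence, complexity.

**1. Introduction.** Let $\Omega\subseteq\mathbb R^k$ be open and let $F:\Omega\to\mathbb R^k$ be Lipschitz. We wish to solve

$$F(x)=0\tag{1.1}$$

up to a residual $\varepsilon$, using values of $F$ only. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $U(x,r)$, $\bar U(x,r)$ for open and closed Euclidean balls.

For general Lipschitz systems with $k\ge2$, the worst-case number of evaluations grows like a power of $1/\varepsilon$ [11]. Faster methods have been obtained under the following conditions.

- *Conditions on divided differences* [1, 10]. Argyros and George [1] assume that $\|A^{-1}([x,x';F]-A)\|\le w_0$ for a certain matrix $A$, together with a companion bound $w$ for the difference of two divided differences. Their method needs neither $A$ nor the norm. Its error ratio is bounded by $w/(1-w_0)$, so the nonsmooth part of $F$ must be small. If only $w_0$ is available, then $w=2w_0$ and one needs $w_0<1/3$.
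- *Nonexpansiveness of $I-F$ in an unspecified norm.* Halpern's iteration needs $O(1/\varepsilon)$ steps [16]. With a contraction factor $q<1$, Banach's iteration needs $O((1-q)^{-1}\log(1/\varepsilon))$ steps.
- *Monotonicity, or nonexpansiveness in the Euclidean norm.* Cutting-plane methods need $O(k\log(1/\varepsilon))$ evaluations [12, 15].
- *Contractivity in a given $\ell_p$ norm.* Bounds that are polylogarithmic for fixed $k$ appear in [7, 17]. Evaluation bounds that are also polynomial in $k$ were proved by Chen, Li and Yannakakis [3] and by Haslebacher, Lill, Schnider and Weber [9], who ask about other norms. For recent bounds on running time see [4, 18, 19].

The polylogarithmic methods in this list all use a geometry known in advance, in which a value of $F$ excludes a substantial part of the search region. We show that in fixed dimension much less is needed. Our hypothesis is that, for some $\alpha\in(0,1]$,

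$$|x-x'+\lambda(F(x)-F(x'))|\ge\alpha|x-x'|\qquad(x,x'\in\Omega,\ \lambda\ge0).\tag{1.2}$$

Equivalently, whenever $F(x)\ne F(x')$,

$$\angle\big(F(x)-F(x'),\,x-x'\big)\le\pi-\arcsin\alpha .$$

Thus a divided difference may be singular, and it may turn the step $x-x'$ through an obtuse angle. It must only stay away from reversing that step.

The case $\alpha=1$ is monotonicity. Condition (1.2) also holds when $I-F$ is nonexpansive in any norm, with $\alpha$ determined by the distortion of that norm. By the triangle inequality for angles, it holds for $M\circ G$ and $G\circ M$ when $G$ is monotone and $M$ is strongly monotone and Lipschitz. An infinitesimal form of the condition was studied by Kovalev and Onninen [13] in connection with invertibility.

Let $L$ be the Lipschitz constant, and suppose that a solution lies in $\bar U(x_0,R)$ and that $\Omega\supseteq U(x_0,500R/\alpha^2)$. Let $N$ be the least worst-case number of evaluations with which a deterministic method reaches residual $\varepsilon$ on this class. Theorems 2.7 and 4.2 show that, for $0<\alpha<1$ and large $LR/\varepsilon$,

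$$c(k,\alpha)\log^{k}\frac{LR}{\varepsilon}\ \le\ N\ \le\ C(k,\alpha)\log^{k(k+2)}\frac{LR}{\varepsilon}.\tag{1.3}$$

So for $k\ge2$ logarithmic cost is lost as soon as the angle bound exceeds $\pi/2$, while polylogarithmic cost persists for every bound below $\pi$. The upper bound extends to the center condition of [1] with any $w_0\le1$, given only a bound on the distortions of $A$ and of the norm (Theorem 3.2).

To our knowledge, no polylogarithmic bound was known for any $\alpha<1$, or for an unspecified norm. Our constant $C(k,\alpha)$ is not explicit, and for a given $\ell_p$ norm the bounds of [3, 9] are much better than ours.

**Description of the method.** The method descends through smaller and smaller flat discs that lie near the set where $|F|$ is small. An $m$-dimensional disc is rejected if a value of $F$ points towards it. Such a value is sought by running the same procedure on $(m+1)$-dimensional discs.

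Put

$$\gamma=\alpha/20,\qquad \tau=\alpha^2/500,\qquad \sigma=\alpha\tau/128 .$$

Let $P_V$ be the orthogonal projection onto a subspace $V$, and write $\hat v=v/|v|$. For $0\le m\le k$ fix a finite set $\mathcal V_m$ of $m$-dimensional subspaces such that every $m$-dimensional $V$ satisfies $|P_V-P_{V'}|\le\sigma/2$ for some $V'\in\mathcal V_m$. Set

$$\nu=\max_m\#\mathcal V_m,\qquad \Gamma=36/\alpha^3,\qquad K=4\Gamma^\nu/\alpha,\qquad \omega=\alpha/(32K).$$

Two more constants, $\kappa$ and $\theta$, come from Lemmas 2.4 and 2.6. All these numbers depend only on $k$ and $\alpha$.

An *$m$-disc* is a triple $D=(c,V,r)$ consisting of a center $c$, an $m$-dimensional direction space $V$ and a radius $r>0$. We also write $D$ for the set $\{c+v:v\in V,\ |v|\le r\}$, and we put $2D=(c,V,2r)$. We call $D$ a *grid disc* if $V\in\mathcal V_m$, $r$ is an integer power of $2$, and $c\in(\sigma r/\sqrt k)\mathbb Z^k$.

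Fix an integer $n\ge1$. For an $m$-disc $D$ and $\eta>0$ we define a procedure $S_m(F,D,\eta)$ by downward induction on $m$. The procedure $S_k$ evaluates $F$ at the center of $D$.

For $m<k$, choose a set $Y$ of $O(n)$ vectors in the shell $\eta\le|y|\le2^n\eta$ such that every $w$ in the shell is within $\omega|w|/4$ of $Y$. Then build generations $0,\dots,n$ of a tree of $m$-discs with root $D$, as follows.

1. The *candidates* of a node $(c,V,r)$ are the grid $m$-discs $D'=(c',V',r')$ with $|c'-c|\le\gamma r$ and $\kappa\tau r\le r'\le\gamma r$.
2. To test $D'$, put $s=\theta r'/n$. Run $S_{m+1}(F-y,E,\omega|y|)$ for every $y\in Y$ and every grid $(m+1)$-disc $E$ with center in $\bar U(c',2r')$ and radius in $[\kappa s,s]$. *Reject* $D'$ if one of the evaluation points $x$ has $F(x)\ne0$ and
$$\operatorname{dist}\big(x+t\hat F(x),\,2D'\big)\le\alpha t/4\quad\text{for some }t\ge\tau r'/4.\tag{1.4}$$
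3. Call a direction space *old* if it belongs to the node or to one of its ancestors. If some unrejected candidate has an old direction space, one such candidate becomes the only child of the node. Otherwise all unrejected candidates become children.

Finally, evaluate $F$ at the centers of the discs in generation $n$.

The method is the call

$$S_0\big(F,(x_0,\{0\},R/\tau),\varepsilon/K\big),\qquad n=\Big\lceil\log_2\Big(2+\frac{2KLR}{\tau\varepsilon}\Big)\Big\rceil.\tag{1.5}$$

It returns an evaluation point with least $|F|$.

Section 2 proves the upper bound in (1.3). Section 3 applies it under conditions around a solution. Section 4 contains the examples that give lower bounds.

**2. Semi-local convergence analysis.** We use the following *conditions* $(\mathcal A)$:

$(\mathcal A_1)$ $F$ is $L$-Lipschitz on $\Omega$.

$(\mathcal A_2)$ $F$ satisfies (1.2).

$(\mathcal A_3)$ $U(x_0,500R/\alpha^2)\subseteq\Omega$.

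In the lemmas we assume $(\mathcal A_1)$ and $(\mathcal A_2)$. Both are preserved when a constant vector is subtracted from $F$. The letter $C$ denotes constants depending only on $k$ and $\alpha$.

Put $Z_\eta=Z_\eta(F)=\{x\in\Omega:|F(x)|\le\eta\}$. Let $D$ be a disc of radius $r$ and let $Z$ be a set.

- $D$ is *close* to $Z$ if every point of $D$ is within $\tau r$ of a point of $Z$.
- $D$ is *very close* to $Z$ if every point of $2D$ is within $\alpha\tau r/16$ of a point of $Z$.

By (1.2), $I+\lambda F$ is injective for $\lambda\ge0$. Denote its inverse by $J_\lambda$. We begin with the analogue of Minty's resolvent estimates [14].

LEMMA 2.1. (a) *If $\bar U(z,\varrho)\subseteq\Omega$ and $|u-z|+\lambda|F(z)|<\alpha\varrho$, then $J_\lambda u$ is defined.*

(b) *If $x=J_\lambda u$ and $x'=J_\mu u'$, then*

$$\max\{|x-x'|,\ \lambda|F(x)-F(x')|\}\le\alpha^{-1}\big(|u-u'|+|\lambda-\mu|\,|F(x')|\big).\tag{2.1}$$

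*In particular, $J_\lambda u$ is continuous in $(u,\lambda)$, and for every $z\in\Omega$,*

$$\max\{|x-z|,\ \lambda|F(x)-F(z)|\}\le\alpha^{-1}\big(|u-z|+\lambda|F(z)|\big).\tag{2.2}$$

*Proof.* By invariance of domain, $(I+\lambda F)(U(z,\varrho))$ is open. Its boundary lies in the image of the sphere, hence at distance at least $\alpha\varrho$ from $z+\lambda F(z)$. This proves (a).

For (b), note that

$$x-x'+\lambda(F(x)-F(x'))=u-u'+(\mu-\lambda)F(x').$$

The left side has norm at least $\alpha|x-x'|$. The angle condition is symmetric in the two vectors, so this norm is also at least $\alpha\lambda|F(x)-F(x')|$. Taking $\mu=0$ gives (2.2). ∎

The next lemma says that a large value of $F$ cannot point towards a place where $F$ is small.

LEMMA 2.2. *Let $z\in Z_\eta$, $F(x)\ne0$ and $t>0$. If $|x+t\hat F(x)-z|\le\alpha t/2$, then $|F(x)|\le4\eta/\alpha$.*

*Proof.* Apply (2.2) with $\lambda=t/|F(x)|$ and $u=x+t\hat F(x)$, and divide by $\lambda$. This gives $|F(x)|-\eta\le|F(x)|/2+\eta/\alpha$. ∎

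We need two results that produce flat discs. The first is a compactness form of quantitative differentiation; compare [2].

LEMMA 2.3. *Let $1\le p\le k$ and $\zeta>0$. There is $\kappa'=\kappa'(k,\alpha,\zeta)>0$ with the following property. If $X\subseteq\mathbb R^k$ is the image of a $p$-cube of side $\ell$ under a $(1/\alpha)$-Lipschitz map, then at least one of the following holds:*

(a) *$X$ is covered by finitely many balls whose radii satisfy $\sum r_i^p\le\zeta\ell^p$;*

(b) *there is a $p$-disc with center in $X$ and radius $r^*\in[\kappa'\ell,\ell]$, all of whose points are within $\sigma r^*$ of $X$.*

*Proof.* Normalize the cube to $[0,1]^p$ and the map to send $0$ to $0$. Suppose that $\psi_i$ is a counterexample for $\kappa'=1/i$. After passing to a subsequence, $\psi_i$ converges uniformly to a Lipschitz map $\psi$.

If the image of $\psi$ has zero $p$-dimensional Hausdorff measure, it has a finite cover by open balls as in (a). The same balls cover the image of $\psi_i$ for large $i$.

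Otherwise, by the area formula, $\psi$ has an injective derivative at some interior point $w$. Let $V$ be its range. For a small fixed $r^*$, the disc $(\psi(w),V,r^*)$ lies within $\sigma r^*/2$ of the image of $\psi$. Then $(\psi_i(w),V,r^*)$ satisfies (b) for large $i$. Both cases contradict the choice of $\psi_i$. ∎

LEMMA 2.4. *There is $\kappa=\kappa(k,\alpha)\in(0,1/2]$ with the following property. Let $1\le p\le k$ and $s,\eta>0$. Let $Q\subseteq\mathbb R^p$ be compact and convex with nonempty interior, let $g:Q\to Z_\eta$ be continuous, and let $\phi:\mathbb R^k\to\mathbb R^p$ be $1$-Lipschitz. Suppose that the closed $s$-neighborhood of $g(Q)$ lies in $\Omega$, and that*

$$|\phi\circ g|\ge s\ \text{ on }\partial Q,\qquad \deg(\phi\circ g,Q,0)\ne0 .$$

*Then some grid $p$-disc, with radius in $[\kappa s,s]$ and center within $s$ of $g(Q)$, is very close to $Z_{3\eta/\alpha}$.*

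*Proof.* Put $h=\alpha s/16$ and tile $\mathbb R^k$ by lattice cubes of diameter $h/2$. Let $\ell$ be their side.

We first push $g$ into the $p$-skeleton of this tiling, as in the deformation of Federer and Fleming [8]. Approximate $g$ within $h/2$ by a Lipschitz map. For $d=k,\dots,p+1$ in turn, project the part of the image lying in each $d$-face radially onto the boundary of that face, from an interior point not in the image. Such a point exists because the image has zero $d$-measure. Since the image is compact, the resulting map is again Lipschitz. No point leaves its closed cube. We obtain a continuous map $\tilde g$ into the $p$-skeleton with $|\tilde g-g|\le h$.

Let $\mathcal E$ be the finite set of $p$-faces meeting $\tilde g(Q)$, and let $J=J_{2h/\eta}$. Every point $u$ of these faces is within $2h$ of some $z\in g(Q)$. For any such $z$, Lemma 2.1 shows that $Ju$ is defined and

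$$|Ju-z|\le s/4,\qquad |F(Ju)|\le3\eta/\alpha.\tag{2.3}$$

In particular, $|J\circ\tilde g-g|\le s/4$. We apply Lemma 2.3 to the sets $J(e)$, $e\in\mathcal E$, with a number $\zeta=\zeta(k,\alpha)$ chosen below.

CASE 1: Some $J(e)$ satisfies (b), with a disc $(c^*,V^*,r^*)$. Choose a power of two $r'\in(r^*/4,r^*/2]$. Then choose a grid disc $D'=(c',V',r')$ with $|c'-c^*|\le\sigma r'/2$ and $|P_{V'}-P_{V^*}|\le\sigma/2$. Every point of $2D'$ is within $\sigma r^*$ of the disc $(c^*,V^*,r^*)$. It is therefore within $2\sigma r^*\le\alpha\tau r'/16$ of $J(e)$. By (2.3), $D'$ has the required properties with $\kappa=\kappa'\alpha/(128\sqrt k)$.

CASE 2: Every $J(e)$ satisfies (a). We show that this is impossible for small $\zeta$.

Let $\chi_j$ be the multilinear hat functions of the lattice $s\mathbb Z^k$. Let $\xi_j$ be independent and uniformly distributed in the ball of radius $s/4$ about $0$ in $\mathbb R^p$. Put $\xi=\sum_j\chi_j\xi_j$. Then $|\xi|\le s/4$, and $\phi-\xi$ is $2\sqrt k$-Lipschitz.

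At each point $a$, some $\chi_j(a)$ is at least $2^{-k}$. Conditioning on the other vectors gives

$$\mathbb P\big(|\phi(a)-\xi(a)|\le\varrho\big)\le(2^{k+2}\varrho/s)^p .$$

Let $B_e$ be the event that $\phi-\xi$ has a zero in $J(e)$. Summing over the balls in (a), we get

$$\mathbb P(B_e)\le(2^{k+3}\sqrt k)^p\zeta .$$

The set $J(e)$ lies within $s$ of $e$, so $B_e$ depends only on vectors $\xi_j$ whose nodes are within $Cs$ of $e$. Hence $B_e$ is mutually independent of all but at most $\Delta=\Delta(k,\alpha)$ of the other events. Choose $\zeta$ so that $\mathbb P(B_e)\le1/(4\Delta)$. Under these two hypotheses, the local lemma of Erdős and Lovász [5] states that with positive probability none of the events occurs.

For such a choice of $\xi$, the map $(\phi-\xi)\circ J\circ\tilde g$ has no zero in $Q$. But it differs from $\phi\circ g$ by at most $s/2$, so it has the same nonzero degree. This is a contradiction. ∎

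It follows that a close disc always has a good candidate.

LEMMA 2.5. *Let the $m$-disc $D=(c,V,r)$ be close to $Z_\eta$, with $U(c,r)\subseteq\Omega$. Then one of its candidates is very close to $Z_{9\eta/\alpha^2}$.*

*Proof.* Put $s=3\tau r/\alpha$, so that $\tau r\le s$ and $4s\le\gamma r$. If $m=0$, take $z\in Z_\eta$ with $|z-c|\le\tau r$, a power of two in $(s/2,s]$ as radius, and the grid center nearest to $z$.

Let $m\ge1$. Put $Q=D\cap\bar U(c,2s)$ and $g=J_{\tau r/\eta}$. Apply Lemma 2.1, with $\varrho=r/2$, to $u\in Q$ and a point $z\in Z_\eta$ within $\tau r$ of $u$. It shows that $g(u)$ is defined and

$$|g(u)-u|\le s,\qquad g(u)\in Z_{3\eta/\alpha}.$$

Let $\phi(x)=P_V(x-c)$. Then $|\phi\circ g|\ge s$ on the relative boundary of $Q$, and the linear homotopy to $u\mapsto u-c$ shows that $\phi\circ g$ has degree one. Lemma 2.4 gives a grid disc very close to $Z_{9\eta/\alpha^2}$, with radius in $[\kappa s,s]$ and center in $\bar U(c,4s)$. This disc is a candidate. ∎

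The next lemma is the main step. Suppose that $F$ is transversal to a disc that is not close to $Z_\eta$. Then some value of $F$ points towards the disc, and nearly the same value is taken along a flat piece of one dimension more.

LEMMA 2.6. *There is $\theta=\theta(k,\alpha)\in(0,\omega\tau/8]$ with the following property. Let $D=(c,V,r)$ be an $m$-disc with $m<k$, and let $\eta>0$, $n\ge1$ and $s=\theta r/n$. Suppose that:*

(i) *$\bar U(c,3r)\subseteq\Omega$, and $J_\lambda u$ is defined for all $u\in2D$ and $0\le\lambda\le r/\eta$;*

(ii) *$|F|\le2^n\eta$ on $\bar U(c,2r)$;*

(iii) *$|P_{V^\perp}F(x)|\ge\frac\alpha4|F(x)|$ for all $x\in\bar U(c,2r)\setminus Z_\eta$;*

(iv) *$D$ is not close to $Z_\eta$.*

*Then there are $a\in\bar U(c,2r)\setminus Z_\eta$ and $t\ge\tau r/4$ with $a+t\hat F(a)\in2D$, and a grid $(m+1)$-disc $E$ that is close to*

$$\{x\in\Omega:|F(x)-F(a)|\le\omega|F(a)|/2\}.$$

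*The radius of $E$ lies in $[\kappa s,s]$, and its center lies in $\bar U(a,\omega t)\subseteq\bar U(c,2r)$.*

*Proof.* Put $\rho=\tau r$. By (iv), after a translation we have $0\in D$ and $|F|>\eta$ on $\bar U(0,\rho)$. Define

$$\phi(x)=(P_Vx,\,|P_{V^\perp}x|)\in V\times\mathbb R .$$

This map is $1$-Lipschitz and satisfies $|\phi(x)|=|x|$. Let

$$B=\{u\in V:|u|\le12\rho/\alpha\}\subseteq2D,\qquad \lambda_1=\frac{4\rho}{\alpha\eta}\le\frac r\eta ,$$

and put $\Psi(u,\lambda)=\phi(J_\lambda u)$ on $B\times[0,\lambda_1]$.

*The degree of $\Psi$.* Suppose that $x=J_\lambda u$ satisfies $|x|\le\rho$. Since $u-x=\lambda F(x)$ and $u\in V$, condition (iii) gives

$$|P_{V^\perp}x|\le\lambda|F(x)|\le4\rho/\alpha.\tag{2.4}$$

Hence $|u|\le5\rho/\alpha$ and $\lambda<\lambda_1$.

Extend $\Psi$ continuously to $W=B\times[-2\rho,\lambda_1]$ by setting $\Psi(u,\lambda)=(u,\lambda)$ for $\lambda<0$. By what was just shown, $|\Psi|>\rho$ on $\partial W$. The point $(0,-\rho/2)$ has exactly one preimage, near which $\Psi$ is the identity. So $\deg(\Psi,W,b)=1$ whenever $|b|\le\rho$. This applies to all $b$ in

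$$T=\{(v,h)\in V\times\mathbb R:|v|\le\rho/2,\ \rho/4\le h\le\rho/2\}.$$

By (2.4) and (ii), every preimage of a point of $T$ has $\lambda>\lambda_0:=\rho/(2^{n+3}\eta)$.

*Subdivision.* Let $\delta=\alpha^2\omega/60$. Since $\lambda_1/\lambda_0=2^{n+5}/\alpha$, we can cut $B\times[\lambda_0,\lambda_1]$ into at most $Cn$ compact convex cells with disjoint nonempty interiors, such that in each cell $u$ varies by at most $\delta\rho$ and $\lambda$ by a factor of at most $1+\delta$.

Call a cell *active* if it contains a point $(u',\mu)$ with $\Psi(u',\mu)\in T$. For an active cell put $a=J_\mu u'$ and $t=\mu|F(a)|$. Then

$$|a|\le\rho,\qquad a+t\hat F(a)=u'\in2D,\qquad \rho/4\le t\le4\rho/\alpha .$$

For $x=J_\lambda u$ with $(u,\lambda)$ in this cell, and $x'=a$, the right side of (2.1) is at most $5\delta t/\alpha$. As $\lambda\ge\mu/2$, we obtain

$$|x-a|\le\omega t/2,\qquad |F(x)-F(a)|\le\alpha\omega|F(a)|/6.\tag{2.5}$$

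*Choice of a cell.* By (2.1) and (2.5), the map $\Psi/\rho$ is $C$-Lipschitz on an active cell in the variables $(u/\rho,\lambda/\mu)$. In these variables the cell is a convex set of dimension $m+1$ and diameter at most one. Its boundary can be covered by $C(\rho/s)^m$ sets of diameter $s/\rho$. So the closed $s$-neighborhood of the image of that boundary under $\Psi$ has volume at most $C\rho^ms$.

The sum of these volumes over all active cells is at most $Cn\rho^ms=C\theta\rho^{m+1}/\tau$. For small $\theta=\theta(k,\alpha)$, this is less than the volume of $T$. Choose $b\in T$ outside all these neighborhoods. Every preimage of $b$ lies in the interior of an active cell. By additivity of the degree, some active cell $Q$ satisfies

$$|\Psi-b|\ge s\ \text{ on }\partial Q,\qquad\deg(\Psi,Q,b)\ne0 .$$

For this cell we have $s\le\omega t/2$ and $\omega t\le\rho$. Let $g(u,\lambda)=J_\lambda u$. By (2.5), the closed $s$-neighborhood of $g(Q)$ lies in $\bar U(a,\omega t)\subseteq\bar U(c,2r)$. Now apply Lemma 2.4 to the mapping $F-F(a)$, the level $\alpha\omega|F(a)|/6$, and the maps $g$ and $\phi-b$. It gives the required disc $E$. ∎

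We can now prove the main result.

THEOREM 2.7. *For an arbitrary mapping on $U(x_0,500R/\alpha^2)$, method* (1.5) *makes at most*

$$C(k,\alpha)\log^{k(k+2)}(2+LR/\varepsilon)$$

*evaluations, all in that ball. Under conditions $(\mathcal A)$, either its output satisfies $|F(x)|\le\varepsilon$, or $|F|>\varepsilon/K$ throughout $\bar U(x_0,R)$. In particular, the first alternative holds if* (1.1) *has a solution in $\bar U(x_0,R)$.*

*Proof. Location and number of evaluations.* Let $D_i=(c_i,V_i,r_i)$, $i=0,\dots,j$, be a branch of the tree built by $S_m$, and let $(c',V',r')$ be a candidate of $D_j$. By rule 1,

$$|c'-c_i|\le2\gamma r_i,\qquad r'\le\gamma r_i\qquad(0\le i\le j).\tag{2.6}$$

Thus $\bar U(c',3r')\subseteq U(c_0,r_0)$. By downward induction on $m$, all evaluation points of $S_m$ lie in $U(c_0,r_0)$.

Each node has at most $d=d(k,\alpha)$ candidates. If a node has several children, all of them have direction spaces that have not yet occurred on the branch. So a branch passes through at most $\nu$ such nodes, and each generation has at most $d^\nu$ nodes.

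There are therefore at most $Cn$ tests. Each involves at most $Cn$ vectors $y$ and $Cn^k$ discs $E$. Hence $S_m$ makes at most $Cn^{k+2}$ calls to $S_{m+1}$, and $S_0$ makes at most $Cn^{k(k+2)}$ evaluations.

*Accuracy.* It suffices to prove the following statement by downward induction on $m$, and to apply it with $m=0$.

$(\ast)$ *Let $F$ satisfy $(\mathcal A_1)$ and $(\mathcal A_2)$. Let $D_0=(c_0,V_0,r_0)$ be close to $Z_\eta$, where $V_0\in\mathcal V_m$, $U(c_0,r_0)\subseteq\Omega$ and $2+2Lr_0/\eta\le2^n$. Then $S_m(F,D_0,\eta)$ evaluates $F$ at a point of $Z_{K\eta}$.*

Let $m=k$. If $F(c_0)\ne0$, then $c_0+r_0\hat F(c_0)\in D_0$, and Lemma 2.2 gives $|F(c_0)|\le4\eta/\alpha\le K\eta$.

Let $m<k$, and suppose that no evaluation point lies in $Z_{K\eta}$. Fix $z_0\in Z_\eta$ with $|z_0-c_0|\le\tau r_0$. By $(\mathcal A_1)$,

$$|F|\le\eta+2Lr_0\le2^n\eta\quad\text{on }U(c_0,r_0).\tag{2.7}$$

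We shall find a branch $D_0,\dots,D_n$ with each $D_j$ close to $Z_{\eta_j}$. Here $\nu_j=\#\{V_0,\dots,V_j\}$ and

$$\eta_j=\begin{cases}\Gamma^{\nu_j-1}\eta&\text{if }V_j\notin\{V_0,\dots,V_{j-1}\},\\ 4\Gamma^{\nu_j-1}\eta/\alpha&\text{otherwise.}\end{cases}$$

The root has this property. Suppose that $D_0,\dots,D_j$ have been found, with $j<n$.

By Lemma 2.5, some candidate $D^*$ of $D_j$ is very close to $Z_{\Gamma^{\nu_j}\eta}$. If an evaluation point $x$ rejected $D^*$, then (1.4) would place $x+t\hat F(x)$ within $\alpha t/2$ of a point of this set. Lemma 2.2 would give $|F(x)|\le4\Gamma^{\nu_j}\eta/\alpha\le K\eta$, which we have excluded. So $D^*$ is not rejected.

CASE 1: No unrejected candidate has an old direction space. Then $D^*$ is a child with a new direction space, and we take $D_{j+1}=D^*$.

CASE 2: The node $D_j$ has a single child $D'=(c',V',r')$, and $V'$ is old. Let $i\le j$ be the first index with $V_i=V'$, and put $\eta'=4\eta_i/\alpha$. We take $D_{j+1}=D'$. Since $\eta\le\eta'\le\eta_{j+1}$, it is enough to show that $D'$ is close to $Z_{\eta'}$. Suppose that it is not. We check the other hypotheses of Lemma 2.6 for $D'$ and $\eta'$.

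For $u\in2D'$ and $0\le\lambda\le r'/\eta'$, (2.6) gives

$$|u-z_0|+\lambda|F(z_0)|\le6\gamma r_0<\alpha r_0/2 .$$

As $\bar U(z_0,r_0/2)\subseteq\Omega$, Lemma 2.1(a) gives (i). Condition (ii) follows from (2.7).

To check (iii), let $x\in\bar U(c',2r')$ satisfy $|P_{V_i^\perp}F(x)|<\frac\alpha4|F(x)|$. The point $c_i+r_iP_{V_i}\hat F(x)$ belongs to $D_i$, so it is within $\tau r_i$ of some $z\in Z_{\eta_i}$. By (2.6),

$$|x+r_i\hat F(x)-z|\le(4\gamma+\alpha/4+\tau)r_i\le\alpha r_i/2 .$$

Lemma 2.2 gives $x\in Z_{\eta'}$, which proves (iii).

Let $a,t,E$ be given by Lemma 2.6. Since $\eta<|F(a)|\le2^n\eta$, there is $y\in Y$ with $|y-F(a)|\le\omega|F(a)|/4$. Then $\frac34|F(a)|\le|y|\le2|F(a)|$, so $E$ is close to $Z_{\omega|y|}(F-y)$.

The ball with the center and radius of $E$ lies in $\bar U(c',3r')\subseteq\Omega$. Its radius is at most $\omega r_0$, and $|y|\ge\eta$. Therefore $(\ast)$ applies to the call $S_{m+1}(F-y,E,\omega|y|)$, which is part of the test of $D'$. This call evaluates $F$ at a point $x$ with

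$$|x-a|\le2\omega t,\qquad |F(x)-F(a)|\le K\omega|y|+\tfrac14\omega|F(a)|\le3K\omega|F(a)| .$$

In particular $F(x)\ne0$ and $|\hat F(x)-\hat F(a)|\le6K\omega$. Since $a+t\hat F(a)\in2D'$, we get

$$\operatorname{dist}\big(x+t\hat F(x),2D'\big)\le8K\omega t=\alpha t/4 .$$

So $D'$ was rejected, which is a contradiction. This completes the construction of the branch.

Finally, $r_n\le2^{-n}r_0$, and hence

$$|F(c_n)|\le\eta_n+L\tau r_n\le\eta_n+\eta\le K\eta .$$

But $c_n$ is an evaluation point. This contradiction proves $(\ast)$. ∎

REMARK 2.8. (a) Rule 3 serves two purposes. It keeps the width of the tree bounded. It also confines the loss of a constant factor in Lemma 2.5 to at most $\nu$ steps of a branch, where otherwise the loss could occur at all $n$ steps.

(b) Each evaluation point enters at most $k$ tests, and (1.4) is a semialgebraic condition of bounded size. So in the real-number model with rounding, the arithmetic cost obeys a bound of the same form. However, $\kappa$ was obtained by compactness and $d^\nu$ is very large. The method is not proposed for practical computation.

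**3. Local convergence analysis.** We now place the hypotheses around a solution. For a given $\Lambda\ge1$, *conditions* $(\mathcal C)$ are:

$(\mathcal C_1)$ $F(x_*)=0$, $|x_0-x_*|\le R$, and $U(x_*,2001\Lambda^2R)\subseteq\Omega$.

$(\mathcal C_2)$ There are a norm $\|\cdot\|$ and an invertible matrix $A$ such that $|v|\le\|v\|\le\Lambda|v|$ for all $v$, and $|A|,|A^{-1}|\le\Lambda$.

$(\mathcal C_3)$ For some $q\le1$ and all $x,x'\in\Omega$,
$$\|A^{-1}(F(x)-F(x'))-(x-x')\|\le q\|x-x'\| .$$

For continuous $F$, condition $(\mathcal C_3)$ follows from $\|A^{-1}([x,x';F]-A)\|\le q$. It is enough to assume this at pairs that differ in every coordinate, where the componentwise divided difference is defined.

LEMMA 3.1. *Assume $(\mathcal C_2)$ and $(\mathcal C_3)$, and let $|B-A^{-1}|\le1/(2\Lambda^2)$. Then $BF$ is $3\Lambda$-Lipschitz and satisfies* (1.2) *with $\alpha=1/(2\Lambda)$.*

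*Proof.* Put $u=x-x'$ and $v=A^{-1}(F(x)-F(x'))$. Then $\|v-u\|\le\|u\|$. Hence $|v|\le2\Lambda|u|$ and, for $\lambda\ge0$,

$$\Lambda|u+\lambda v|\ge\|(1+\lambda)u+\lambda(v-u)\|\ge\|u\|\ge|u| .$$

By the symmetry of the angle condition, also $\Lambda|u+\lambda v|\ge\lambda|v|$. Since $|BA-I|\le1/(2\Lambda)$, we obtain $|BAv|\le3\Lambda|u|$ and

$$|u+\lambda BAv|\ge|u+\lambda v|-\frac{\lambda|v|}{2\Lambda}\ge\frac12|u+\lambda v|\ge\frac{|u|}{2\Lambda}.\qquad∎$$

THEOREM 3.2. *There is a deterministic method, given only $k,\Lambda,x_0,R,\varepsilon$ and values of $F$, that under conditions $(\mathcal C)$ finds $x$ with $|F(x)|\le\varepsilon$ in at most*

$$C(k,\Lambda)\log^{k(k+2)}(2+R/\varepsilon)$$

*evaluations. If $q<1$, then $x_*$ is the only solution in $\Omega$, and $|x-x_*|\le\Lambda^2\varepsilon/(1-q)$.*

*Proof.* Choose a finite $1/(2\Lambda^2)$-net in the compact set $\{B:|B|,|B^{-1}|\le\Lambda\}$. For each $B$ in the net, apply (1.5) to $BF$ with $\alpha=1/(2\Lambda)$, $L=3\Lambda$ and tolerance $\varepsilon/\Lambda$. Return the evaluation point with least $|F|$.

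Condition $(\mathcal A_3)$ follows from $(\mathcal C_1)$, and the cost bound of Theorem 2.7 holds for every run. By Lemma 3.1, at least one run satisfies $(\mathcal A)$. It finds $x$ with $|F(x)|\le\Lambda|BF(x)|\le\varepsilon$.

Finally, $(\mathcal C_3)$ gives $(1-q)\|x-x_*\|\le\|A^{-1}F(x)\|\le\Lambda^2|F(x)|$ for every $x\in\Omega$. ∎

REMARK 3.3. Take $A=I$ and $F=I-T$, where $T:\mathbb R^k\to\mathbb R^k$ has a fixed point in $\bar U(x_0,R)$. For fixed $k$ and $\Lambda$, a single method then finds an $\varepsilon$-fixed point at polylogarithmic cost whenever $T$ is nonexpansive in some norm of distortion at most $\Lambda$. For contractions, the cost of a prescribed error in $x_*$ is polylogarithmic in $1/(1-q)$.

**4. Examples.** We give two constructions. The first proves the lower bound in (1.3). The second shows that it does not suffice to assume (1.2) with $x'=x_*$ only. We write $t_+=\max\{t,0\}$.

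EXAMPLE 4.1. In this system each equation is invisible until all later equations have been solved accurately. A related nesting of two searches was used for Tarski fixed points in [6].

Let $0<\alpha<1$ and $\delta=\sqrt{1-\alpha^2}/(3k)$. Let $n$ be an integer with $\delta(4/3)^n\ge4$, and put

$$H_j=8^{-nj},\qquad h_j=2^{-n}H_{j-1}=4^nH_j .$$

For $1\le j\le k$, let $g_j:\mathbb R^{j-1}\to\mathbb R$ be the multilinear interpolant of arbitrary values in $[0,\delta h_j]$ at the nodes of $h_j\mathbb Z^{j-1}$. For $j=1$ there is one node and $g_1$ is a constant. Set

$$t_j(x)=x_j-g_j(x_1,\dots,x_{j-1}),\qquad s_j=\max\{-1,\min\{1,t_j/H_j\}\}.$$

For $j=k,\dots,1$ define

$$F_j=a_js_j,\qquad a_j=\Big(\delta^{k-j}-\delta\sum_{i>j}|F_i|\Big)_+ .\tag{4.1}$$

The solution of $t_1=\dots=t_k=0$ is a zero of $F$ in $\bar U(0,1)$.

We check $(\mathcal A_1)$ and $(\mathcal A_2)$ on $\mathbb R^k$. Let $\Delta$ denote the difference between values at $x$ and $x'$, and put $p_j=a_j(x)\Delta s_j$. Then $\langle p,\Delta t\rangle\ge0$ and $|p|\le|\Delta t|/H_k$. Moreover,

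$$|\Delta F_j-p_j|\le|\Delta a_j|\le\delta\sqrt k\,|\Delta F|,\qquad |\Delta g_j|\le\delta\sqrt k\,|\Delta x| .$$

Hence $|\Delta F-p|\le\delta k|\Delta F|$ and $|\Delta x-\Delta t|\le\delta k|\Delta x|$. As $\delta k\le1/3$, it follows that

$$|\Delta F|\le2\cdot8^{nk}|\Delta x|,\qquad \langle\Delta F,\Delta x\rangle\ge-3\delta k\,|\Delta F|\,|\Delta x| .$$

Since $3\delta k=\sqrt{1-\alpha^2}$, the second inequality is (1.2).

If $|s_j(x)|=1$, then (4.1) gives $\sum_{i\ge j}|F_i(x)|\ge\delta^{k-j}$, and so $F_i(x)=0$ for all $i<j$. In this situation

$$F(x)\text{ is determined by }s_j(x),\dots,s_k(x),\quad\text{and}\quad |F(x)|\ge\delta^{k-1}/\sqrt k>\delta^k.\tag{4.2}$$

THEOREM 4.2. *Let $0<\alpha<1$, and let $LR/\varepsilon$ be sufficiently large in terms of $k$ and $\alpha$. Suppose that a deterministic method finds a point with $|F(x)|\le\varepsilon$ for every $F:\mathbb R^k\to\mathbb R^k$ that satisfies $(\mathcal A_1)$ and $(\mathcal A_2)$ and has a zero in $\bar U(x_0,R)$. Then in the worst case it makes at least $c(k,\alpha)\log^k(LR/\varepsilon)$ evaluations, where $c(k,\alpha)>0$.*

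*Proof.* Let $n$ be the largest integer with $2\cdot8^{nk}\le\delta^kLR/\varepsilon$. For $F$ as in (4.1), the mapping $\varepsilon\delta^{-k}F((x-x_0)/R)$ belongs to the stated class. So it suffices to show that reaching $|F|\le\delta^k$ in Example 4.1 takes at least $3^{-k^2}n^k$ evaluations, counting the output as one more evaluation.

We choose the nodal values while the method runs. Each node of $g_j$ carries an interval of allowed values, initially $[0,\delta h_j]$. It may later be *fixed* at one value in its interval.

A *$j$-box* is a half-open cube of the lattice $H_j\mathbb Z^j$. There is one $0$-box. For $j\ge1$, the projection of a $j$-box to $\mathbb R^{j-1}$ lies in one cell of $h_j\mathbb Z^{j-1}$. We call the vertices of that cell the *nodes of the box*. The cell in turn lies in one $(j-1)$-box, called the *base*.

When $F(x)$ is requested, we *submit* the $k$-box containing $x$. A box that was submitted earlier is ignored. A new $j$-box with $j\ge1$ is treated as follows.

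CASE 1: None of its nodes is fixed, and each has had its interval trisected fewer than $n$ times. Let $b$ be the center of the box. Compare $b_j$ with the value at $(b_1,\dots,b_{j-1})$ of the interpolant of the midpoints of the intervals. If $b_j$ is at least this value, replace the intervals of all nodes of the box by their lower thirds. Otherwise use the upper thirds.

For every choice of nodal values that is still allowed, $t_j(b)$ now has the same sign and

$$|t_j(b)|\ge\tfrac12\delta h_j3^{-n}\ge2H_j .$$

On the box, $t_j$ differs from $t_j(b)$ by at most $H_j$. So $s_j$ equals a known constant $\pm1$ there.

CASE 2: Otherwise, fix all nodes of the box, which determines $s_j$ on it, and submit its base.

As long as the $0$-box has not been submitted, every evaluation point $x$ has an index $j$ such that $s_j(x)=\pm1$ and $s_j(x),\dots,s_k(x)$ are determined. By (4.2), the answer $F(x)$ is then consistent with all later choices, and its norm exceeds $\delta^k$.

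It remains to count. Let $T_j$ be the number of distinct $j$-boxes submitted. A box in Case 2 either has a node trisected $n$ times, or shares a node with an earlier $j$-box in Case 2. Follow such links backwards. Either the chain reaches $n$ members, or it ends earlier at a node shared by $n$ submitted boxes.

In both situations we find $n$ submitted $j$-boxes whose cells are fewer than $n$ lattice steps, in each coordinate, from the cell of the original box. A base is $2^n$ cells wide. So the bases of these boxes are among the $3^{j-1}$ boxes equal or adjacent to the base of the original box. Double counting gives

$$nT_{j-1}\le3^{j-1}T_j\qquad(1\le j\le k).$$

Hence $T_0=1$ requires $T_k\ge3^{-k^2}n^k$. ∎

REMARK 4.3. (a) The restriction $\alpha<1$ is needed when $k\ge2$. We recall the standard argument for monotone $F$, assuming $\varepsilon\le LR$. Put $\mu=\varepsilon/(4R)$ and $G(x)=F(x)+\mu(x-x_0)$. By Lemma 2.1, $G$ has a zero $z\in\bar U(x_0,R)$ with $|F(z)|\le\varepsilon/4$. If $|F(x)|>\varepsilon$, then the half-space $\{w:\langle G(x),x-w\rangle\ge0\}$ contains the ball about $z$ of radius

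$$\frac{\mu|x-z|}{2L}\ge R\Big(\frac{\varepsilon}{4LR}\Big)^2 .$$

So the center-of-gravity method [15], started on $\bar U(x_0,2R)$, succeeds within $O(k\log(2+LR/\varepsilon))$ evaluations.

(b) We do not determine the exact exponent in (1.3). Nor do we claim Theorem 4.2 for the smaller class of Section 3.

EXAMPLE 4.4. Let $k=3$ and $0<\alpha<1$, and require (1.2) only for $x'=x_*$, where $x_*$ is the unique solution. We show that for $R=1/\varepsilon$ and a suitable $L=L(\alpha)$, deterministic methods need at least $c(\alpha)/\varepsilon$ evaluations when $\varepsilon$ is small.

We use the following result of Hirsch, Papadimitriou and Vavasis [11]. There are constants $L_0,c_0>0$ such that, for small $\varepsilon$, any deterministic method that finds $p$ with $|f(p)-p|\le2\varepsilon$ for every $L_0$-Lipschitz $f:[0,1]^2\to[0,1]^2$ needs $c_0/\varepsilon$ evaluations in the worst case.

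Write $x=(t,p)\in\mathbb R\times\mathbb R^2$ and take $x_0=0$. Let $G(p)=p-f(\Pi p)$, where $\Pi$ is the Euclidean projection onto the square. Then $|\Pi p-f(\Pi p)|\le|G(p)|$. Answer the requests of a given method by $(0,G(p))$. If it makes fewer than $c(\alpha)/\varepsilon$ requests, with $c(\alpha)$ small, then for some $f$ we have $|G|>2\varepsilon$ at all evaluation points and at the output.

Put $M=2/\sqrt{1-\alpha^2}$. For small $c(\alpha)$ there is $a\in[0,R]$ at distance at least $2M$ from the first coordinates of all these points. Define $x_*=(a,0)$ and

$$F^0(x)=\big(\operatorname{sign}(t-a)\,(2\varepsilon-|G(p)|)_+,\ G(p)\big),$$

$$F(x)=\chi F^0(x)+(1-\chi)(x-x_*),\qquad \chi=\min\{1,(|t-a|/M-1)_+\}.$$

The mapping $F$ agrees with all the answers, and its residual at the output exceeds $2\varepsilon$. Its Lipschitz constant is bounded in terms of $\alpha$, because $F^0(x)-(x-x_*)$ is bounded on the slab $|t-a|\le2M$.

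Where $\chi>0$, we have $F^0\ne0$ and

$$\langle F^0(x),x-x_*\rangle\ge\langle G(p),p\rangle\ge-\sqrt2\,|G(p)|\ge-\sqrt{1-\alpha^2}\,|F^0(x)|\,|x-x_*| .$$

Adding a nonnegative multiple of $x-x_*$ does not increase the angle with $x-x_*$. So $x_*$ is the only zero of $F$, and (1.2) holds for $x'=x_*$. The method fails on this mapping, which proves the claim.
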